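# No computable rate for planning horizon prices in convex flow problems on infinite hypernetworks

Claude

*Autonomous unpublished manuscript*

**Abstract**

The discounted convex stochastic shortest path problem is a flow problem on an infinite hypernetwork. Nourollahi and Ghate proved strong duality for it by taking a limit of finite-horizon prices. We ask whether this limit has a rate, assuming positive supplies, bounded marginal costs, and boundedly many states and actions per period. With discount factor $\lambda$, the $N$-period prices are within $O(\lambda^N)$ of optimal prices if transitions are deterministic, if there are at most two states, or if costs are linear. With three states and time-dependent costs, no uniform rate holds.

Our main result gives, for each rational $\lambda$, a single finitely described instance whose price error eventually exceeds every computable sequence that decreases to zero. The instance has stationary rational gains, stationary piecewise linear costs, and geometrically decreasing supplies. Its optimal values converge geometrically, and one flow is optimal for all horizons. We also show that no algorithm approximates optimal prices on all instances of this kind, and that a least optimal price difference can be a noncomputable number.

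## 1 Introduction

We study how well the optimal prices of an infinite-horizon convex flow problem can be recovered from finite horizons. Our setting is the convex stochastic shortest path problem of Nourollahi and Ghate [14, Section 7.5]. Nodes are the states of a Markov decision process (MDP) in successive periods, and hyperarcs are its actions. The cost of an action is a discounted convex function of the flow that uses it.

Strong duality is proved in [14] by the planning horizon method: optimal prices of the truncated problems are bounded, so a subsequence converges to an optimal price. One compactness argument serves for networks (Theorem 5.2 there) and hypernetworks (Theorem 7.8), and it gives no rate. Related duality results cover infinite linear programs [16], nonstationary MDPs [9], and infinite monotropic programs [8, 11]. Forecast horizons for *decisions* are studied in, for example, [6, 18]. We know of no earlier bound, upper or lower, on the *price* error for convex costs on these hypernetworks.

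A geometric rate is a natural guess. Optimal values converge at rate $\lambda^N$, and for linear costs the prices are produced by value iteration and converge at the same rate. Failing that, one might expect each stationary instance with rational data to have some computable rate of its own. We show that both expectations are false.

The closest impossibility results concern other questions. Keeping the state distribution of an MDP in a polytope is at least as hard as the Positivity problem for linear recurrences [1, 2]. Undecidability is known under partial observation [12] and for linear constraint loops over the integers [21]. Minimizers of finite convex programs can be noncomputable when the data are given only through approximations [3]. In contrast, our problems are convex, discounted, always feasible, and specified exactly, and we ask only for approximate prices.

### 1.1 Contributions and paper organization

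Section 2 states the problem and recalls its duality theory. Section 3 proves a sharp geometric bound on the price error for networks, for two states, and for linear costs (Theorem 3.2). The linear case is classical. Section 4 embeds piecewise linear control problems in hypernetworks and shows that every uniform bound fails with three states and time-dependent costs (Theorem 4.3).

Section 5 treats stationary instances with rational data. No algorithm approximates their prices (Theorem 5.3). For one such instance the planning horizon prices converge more slowly than any computable rate (Theorem 5.5, the main result). Corollary 5.6 determines exactly which positive numbers occur as least optimal price differences. The stationary examples have a fixed but large number of states, and we do not know whether three would suffice.

Several tools are borrowed. The exchange argument in Section 3 is of the kind used in sensitivity analysis [7, 10]. Hiding a signed matrix in a stochastic one goes back to Turakainen [20]; see also [1]. Simulation of machines by piecewise linear recurrences is well known [17]. Boldrin and Montrucchio [5] showed how to make a prescribed recurrence optimal under discounting. The slowly converging series in Section 5.3 is a variant of Specker's [19].

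## 2 Problem formulation

We write $\triangleq$ for definitions, $\mathbb N\triangleq\{1,2,\dots\}$, and $a^+\triangleq\max\{a,0\}$, applied componentwise to vectors.

Period $n\in\mathbb N$ has a nonempty set $S_n$ of nodes and a set $A_n$ of hyperarcs. A hyperarc $e\in A_n$ has a tail $i(e)\in S_n$ and head-gains $g_j(e)\ge0$, $j\in S_{n+1}$, that sum to one. Its cost is $c_e\triangleq\lambda^{n-1}f_e$, where $0<\lambda<1$. Every instance in this paper satisfies the following hypotheses.

**A1.** The sizes of $S_n$ and $A_n$ are bounded, and every node is the tail of some hyperarc.

**A2.** The supplies $\beta_i$ are positive, and $\beta^*\triangleq\sum_i\beta_i<1$.

**A3.** Each $f_e$ is continuous, convex and nondecreasing on $[0,1]$, with $f_e(0)=0$. The numbers $f_e(1)$ are bounded, and the right-derivatives of the $f_e$ at $\beta^*$ are at most $M$.

This is the setting in which [14] obtains strong duality, except that $S_1$ is a singleton there. The difference is immaterial. One can prefix a root that holds half of the first-period supply and distributes it through one free hyperarc, which only multiplies the old prices by $\lambda$.

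With $A_0\triangleq\emptyset$, the primal problem is

$$
(P)\qquad V\triangleq\min\ C(x)\triangleq\sum_e c_e(x_e)
$$

$$
\text{subject to}\quad \sum_{e:\,i(e)=i}x_e-\sum_{e\in A_{n-1}}g_i(e)x_e=\beta_i\quad(i\in S_n,\ n\in\mathbb N),\qquad 0\le x\le1 .
$$

The total flow in period $n$ equals the supply of the first $n$ periods, so it is less than $\beta^*$. The problem is feasible, and its minimum is attained [14, Section 7.1]. The truncation $(P_N)$ keeps the variables and constraints of the first $N$ periods and has optimal value $V_N$.

For a price sequence $\pi\in l_1$, define the tensions and the dual objective by

$$
t_e(\pi)\triangleq\pi_{i(e)}-\sum_jg_j(e)\pi_j,\qquad
\phi(\pi)\triangleq\sum_i\beta_i\pi_i+\sum_e\phi_e(t_e(\pi)),
$$

where $\phi_e(t)\triangleq\min_{0\le x\le1}(c_e(x)-tx)$. Each $\phi_e$ is concave and 1-Lipschitz, with $\phi_e(0)=0$. By A1, $\phi$ is Lipschitz on $l_1$. For feasible $x$, rearranging an absolutely convergent series gives

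$$
C(x)-\phi(\pi)=\sum_e\big[c_e(x_e)-t_e(\pi)x_e-\phi_e(t_e(\pi))\big]\ge0. \tag{1}
$$

Equality holds exactly when each $t_e(\pi)$ is a subgradient of $c_e$ at $x_e$. This is complementary slackness.

An *$N$-period price* is a sequence that vanishes after period $N$. On such sequences, $\phi$ is the dual objective of $(P_N)$, and (1) holds for $(P_N)$. Let $\Pi$ be the set of maximizers of $\phi$ over $l_1$, and $\Pi_N$ the set of maximizers among $N$-period prices. Put

$$
\delta_N\triangleq\frac{M\lambda^N}{1-\lambda},\qquad
\mathcal B\triangleq\{\pi:\ 0\le\pi_i\le\delta_{n-1}\text{ for all }i\in S_n,\ n\in\mathbb N\}.
$$

The set $\mathcal B$ is compact in $l_1$. The next lemma is essentially contained in [14].

**Lemma 2.1.**

1. *$0\le V-V_N\le\delta_N$.*
2. *The sets $\Pi_N$ and $\Pi$ are nonempty subsets of $\mathcal B$, on which $\phi$ equals $V_N$ and $V$, respectively. Every cluster point of a sequence $\xi^N\in\Pi_N$ lies in $\Pi$.*
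3. *Let $\pi\in\Pi$, and let $x$ be feasible for supplies $\beta'$ that differ from $\beta$ only on $S_1$. Then $C(x)\ge V+\sum_{i\in S_1}\pi_i(\beta'_i-\beta_i)$. The same holds for $(P_N)$, $\Pi_N$ and $V_N$.*

*Proof.* Feasible flows of $(P)$ restrict to $(P_N)$, and those of $(P_N)$ extend to $(P)$. Period $n$ costs between $0$ and $M\lambda^{n-1}$. This proves the first claim.

Feasible flows are below one and costs are nondecreasing, so feasible flows are regular in the sense of [4]. Strong duality for finite monotropic programs [4, Proposition 9.18] then shows that $\Pi_N$ is nonempty, with value $V_N$.

By A2, in an optimal flow every node of $S_n$ has an outgoing hyperarc with flow in $(0,\beta^*)$. A complementary price has tension in $[0,M\lambda^{n-1}]$ on that hyperarc. Hence

$$
\min_{S_n}\pi\ge\min_{S_{n+1}}\pi,\qquad \max_{S_n}\pi\le M\lambda^{n-1}+\max_{S_{n+1}}\pi. \tag{2}
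$$

Applying this for $n\le N$ gives $\Pi_N\subseteq\mathcal B$. A sequence $\xi^N\in\Pi_N$ therefore has cluster points. They have dual value $\lim V_N=V$, so they are optimal by (1). Every $\pi\in\Pi$ is now complementary to an optimal flow. It satisfies (2) and tends to zero, so it lies in $\mathcal B$.

The third claim is (1) applied with the supplies $\beta'$. □

We measure the price error by

$$
\operatorname{err}_N\triangleq\min_{\pi\in\Pi,\ \xi\in\Pi_N}\ \max_{i\in S_1}|\pi_i-\xi_i| .
$$

Lemma 2.1 gives $\operatorname{err}_N\to0$. A lower bound on $\operatorname{err}_N$ applies however one chooses among the optimal prices of the two problems.

## 3 Geometric price convergence

Call $h\in l_1$ *$N$-rigid* if there is no nonzero $N$-period price $k$ such that every hyperarc $e$ of the first $N$ periods has $t_e(k)=0$ or $t_e(k)t_e(h)>0$.

**Lemma 3.1.** *For $\pi\in\Pi$ and $\xi\in\Pi_N$, there is an $N$-period price $k$ such that $\pi-k\in\Pi$, $\xi+k\in\Pi_N$, and $\pi-\xi-k$ is $N$-rigid.*

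*Proof.* Let $\mathcal K$ be the set of $N$-period prices $k$ for which $t_e(k)$ lies between $0$ and $t_e(\pi-\xi)$ for every $e$. An $N$-period price is recovered linearly from its tensions by backward recursion. Thus $\mathcal K$ is compact, and it contains zero.

Choose $k\in\mathcal K$ to minimize $\sum|t_e(\pi-\xi-k)|$, where the sum is over the first $N$ periods. If $k'$ violated the rigidity of $\pi-\xi-k$, then $k+\epsilon k'$ would lie in $\mathcal K$ and give a smaller sum for small $\epsilon>0$. So rigidity holds.

The numbers $t_e(\pi-k)$ and $t_e(\xi+k)$ lie between $t_e(\pi)$ and $t_e(\xi)$ and have the same sum as these. Concavity of the $\phi_e$ gives

$$
\phi(\pi-k)+\phi(\xi+k)\ge\phi(\pi)+\phi(\xi)=V+V_N .
$$

The two terms on the left are at most $V$ and $V_N$, so both bounds are attained. □

**Theorem 3.2** (Geometric price convergence)**.** *Suppose that one of the following holds:*

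- *(a) every hyperarc has a single head;*
- *(b) every period has at most two nodes;*
- *(c) every cost is linear.*

*Then for each $\pi\in\Pi$ there is $\xi\in\Pi_N$, and for each $\xi\in\Pi_N$ there is $\pi\in\Pi$, such that $0\le\pi_i-\xi_i\le\delta_N$ at all nodes.*

*Proof.* Take any $\pi\in\Pi$ and $\xi\in\Pi_N$. In cases (a) and (b), let $h\triangleq\pi-\xi-k$ with $k$ from Lemma 3.1. Since $h=\pi-(\xi+k)=(\pi-k)-\xi$, both assertions follow from $0\le h\le\delta_N$.

After period $N$ we have $h=\pi$, which lies in $[0,\delta_N]$ by Lemma 2.1. We show that $h\le\mu\triangleq\max_{S_{N+1}}h$ in the first $N$ periods. The same argument for the rigid vector $-h$ gives the lower bound.

In case (a), let $k'=(h-\mu)^+$ in the first $N+1$ periods and $k'=0$ afterwards. This is an $N$-period price. On each arc of the first $N$ periods its tension is zero or has the sign of $t_e(h)$. Rigidity gives $k'=0$.

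In case (b), suppose $\max_{S_n}h>\max_{S_{n+1}}h$ for some $n\le N$, and let $i\in S_n$ attain the maximum. Then $t_e(h)>0$ on all hyperarcs leaving $i$. If $h$ is constant on $S_n$, the indicator of the first $n$ periods violates rigidity. Otherwise $S_n=\{i,j\}$ with $h_j<h_i$. Let $k'=h-h_j$ in the first $n$ periods and $k'=0$ afterwards. Its tensions agree with those of $h$ before period $n$, are positive on hyperarcs leaving $i$, and vanish elsewhere. This also violates rigidity.

In case (c), write $c_e(x)=a_ex$. Complementary slackness and A2 show that both $\pi$ and $\xi$ satisfy Bellman's equations

$$
y_i=\min_{e:\,i(e)=i}\Big(a_e+\sum_jg_j(e)y_j\Big)
$$

in the first $N$ periods. Backward induction gives $0\le\pi-\xi\le\delta_N$. □

A single path with $f_e(x)=Mx$ attains the bound.

## 4 Absence of a uniform rate with three states

Let $\ell_1,\dots,\ell_R$ be linear forms on $\mathbb R^d\times\mathbb R^d$, and let $h_{r,n}\in[-1,1]$ be offsets. For a bounded sequence $z=(z_0,z_1,\dots)$ in $\mathbb R^d$ and $N\in\mathbb N\cup\{\infty\}$, put

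$$
J_N(z)\triangleq\sum_{n=1}^N\lambda^{n-1}\sum_{r=1}^R\big(\ell_r(z_{n-1},z_n)+h_{r,n}\big)^+ .
$$

Let $Q\triangleq[-1,1]^d$. When $N=\infty$, we read $(P_{N+1})$ and $\Pi_{N+1}$ as $(P)$ and $\Pi$.

**Lemma 4.1** (Embedding)**.** *For each $\zeta\in Q$ there is an instance with $d+R+1$ nodes per period, and a difference $\Delta(\pi)$ of two first-period prices, with the following properties.*

1. *The hypernetwork and its gains are the same in all periods. Supplies halve in each period after the second. Each $f_e$ is zero or has the form $M(x-\text{const})^+$.*
2. *The point $\zeta$ affects only the first-period supplies, and $h_{r,n}$ affects only a cost in period $n+1$. If all offsets vanish, the $f_e$ are the same in all periods. Rational inputs give rational data.*
3. *Let $\bar z$ be a sequence in $Q$ that minimizes $J_N$ among all bounded sequences starting at $\zeta$. Then $\bar z$ determines an optimal flow of $(P_{N+1})$. Moreover, if $z$ is a sequence in $Q$ with $z_0=\zeta+(s,0,\dots,0)$, then*

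$$
s\,\Delta(\pi)\le J_N(z)-J_N(\bar z)\qquad\text{for all }\pi\in\Pi_{N+1}. \tag{3}
$$

*Proof.* Each period has a hub $o$, memory nodes $m_1,\dots,m_d$, and meter nodes $v_1,\dots,v_R$. The hub has hyperarcs $e_0,e_1,\dots,e_d$. Every other node has one hyperarc, which we denote by the name of the node.

*Gains.* Write $\ell_r(z',z)=\sum_j(p_{rj}z'_j+q_{rj}z_j)$, and let $\gamma\triangleq1/(16(d+R))$. For a parameter $\epsilon$ and nodes $i\ne o$, set

$$
a_{m_j}(e_j)=\epsilon,\qquad a_{v_r}(m_j)=\epsilon p_{rj},\qquad a_{v_r}(e_j)=\epsilon^2q_{rj},
$$

with all other $a_i(e)$ zero. Define

$$
b_i\triangleq2\gamma\Big(1-\sum_ea_i(e)\Big),\qquad g_i(e)\triangleq b_i+a_i(e),\qquad g_o(e)\triangleq1-\sum_{i\ne o}g_i(e).
$$

As $\epsilon\to0$, both $b_i$ and $g_i(e)$ tend to $2\gamma$, and $g_o(e)$ tends to $7/8$. Fix a rational $\epsilon\in(0,1)$ so small that all gains are positive, $\sum_ib_i<1/2$, and $\epsilon^2|\ell_r|\le1$ on $Q\times Q$. Note that $b_i=g_i(e_0)>0$.

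*Supplies.* In period 1, give $\gamma(1+\epsilon\zeta_j)$ to $m_j$, give $\gamma$ to each $v_r$, and give the hub the remainder of a total of $1/4$. In period $n\ge2$, give $2^{-n}b_i$ to $i\ne o$ and $2^{-n}(1/2-\sum_ib_i)$ to the hub. All supplies are positive, $\beta^*=1/2$, and the total flow in period $n$ is $1/2-2^{-n-1}$.

*Flows.* Let $x_n(e)$ be the flow on $e$ in period $n$. Balance at $i\ne o$ in period $n+1$ reads

$$
x_{n+1}(i)=2^{-n-1}b_i+\Big(\tfrac12-2^{-n-1}\Big)b_i+\sum_ea_i(e)x_n(e)
=\gamma+\sum_ea_i(e)\big(x_n(e)-\gamma\big).
$$

Given a feasible flow, put $z_0=\zeta$ and define $z_n$, for $n\ge1$, by the first equation below. The other two then follow:

$$
\begin{aligned}
x_n(e_j)&=\gamma(1+z_{n,j}),\\
x_n(m_j)&=\gamma(1+\epsilon z_{n-1,j}),\\
x_{n+1}(v_r)&=\gamma\big(1+\epsilon^2\ell_r(z_{n-1},z_n)\big).
\end{aligned}\tag{4}
$$

The sequence $z$ is bounded.

Conversely, take any sequence in $Q$ starting at $\zeta$. Equations (4) and $x_1(v_r)=\gamma$ put a flow in $[0,2\gamma]$ on each hyperarc other than $e_0$. These flows total at most $2\gamma(2d+R)<1/4$ per period. Send the rest of the period's total through $e_0$. Balance then holds away from the hub, and therefore also at the hub.

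*Costs.* Let $M\triangleq1/(\lambda\epsilon)$. Give $v_r$ in period $n+1$ the undiscounted cost $M(x-\gamma+\gamma\epsilon^2h_{r,n})^+$, with $h_{r,0}\triangleq0$. All other hyperarcs are free. Hypotheses A1–A3 and the first two claims hold.

By (4), the first $N+1$ periods cost $\gamma\epsilon J_N(z)$. So the flow given by $\bar z$ is optimal. Adding $s$ to $\zeta_1$ moves $\gamma\epsilon s$ units of first-period supply from $o$ to $m_1$. Lemma 2.1(3) now gives (3), with $\Delta(\pi)\triangleq\pi_{m_1}-\pi_o$ taken in period 1. □

The next lemma lets an arbitrarily small and remote offset determine a first-period slope.

**Lemma 4.2.** *Suppose $\sum_n|h_n|\le1$, and let $\eta\triangleq\sum_n\lambda^{n-1}h_n$. For $s\in[-1,1]$, the minimum of*

$$
\sum_{n\ge1}\lambda^{n-1}(s_{n-1}-\lambda s_n+h_n)^+
$$

*over bounded sequences with $s_0=s$ is $(s+\eta)^+$. It is attained by a sequence in $[-1,1]$.*

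*Proof.* The sum is nonnegative. Without the positive parts it telescopes to $s+\eta$, which proves the lower bound. For $n\ge1$, take $s_n=-\sum_{m>n}\lambda^{m-n-1}h_m$. The first term is then $(s+\eta)^+$, and all others vanish. □

**Theorem 4.3** (No uniform rate)**.** *For each $\lambda\in(0,1)$, there are a hypernetwork with three nodes per period, supplies, and a constant $M$ with the following property. For every $N\ge2$ there are two cost assignments, differing only in period $N+1$, such that $\Delta=1$ on $\Pi$ for the first and $\Delta=0$ on $\Pi$ for the second. The first has $\operatorname{err}_N\ge1/2$.*

*Proof.* Apply Lemma 4.1 with $d=R=1$, $\ell(s',s)=s'-\lambda s$ and $\zeta=0$. Take $h_N=\pm1$ and all other offsets zero. Inequality (3) and Lemma 4.2 give

$$
s\,\Delta(\pi)\le(s+\eta)^+-\eta^+\qquad(\pi\in\Pi,\ |s|\le1). \tag{5}
$$

Using small $s$ of both signs, we get $\Delta(\pi)=1$ if $\eta>0$ and $\Delta(\pi)=0$ if $\eta<0$.

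The function $J_{N-1}$ has no offsets, and the zero sequence minimizes it. For small $|s|$, take $s_n=\lambda^{-n}s$ for $n<N$ and $s_n=0$ afterwards. This sequence lies in $[-1,1]$ and has $J_{N-1}=0$. By (3), $\Delta=0$ on $\Pi_N$. □

Thus any estimate based on the first $N$ periods misses a first-period price by at least $1/4$ in one of the two instances. In particular, the number two in Theorem 3.2(b) is best possible.

## 5 Extension to stationary hypernetworks

Call an instance *rational stationary* if:

- its nodes, hyperarcs, gains and functions $f_e$ are the same in all periods;
- each $f_e$ is piecewise linear with finitely many pieces;
- supplies halve in each period after the second;
- all data, including $\lambda$, are rational.

Such an instance has a finite description, and its truncations are rational linear programs. By Lemma 2.1, solving one with $N=O(\log(1/\epsilon))$ approximates $V$ within $\epsilon$. In the cases of Theorem 3.2, it also approximates an optimal price. Throughout this section, $\lambda\in(0,1)$ is an arbitrary rational number.

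### 5.1 Simulation of counter machines

A *counter machine* has finitely many nonnegative integer counters and finitely many instructions, one of which is executed first. An *increment* adds one to a counter and passes to a specified instruction. A *test* passes to one specified instruction if its counter is zero. Otherwise it subtracts one from the counter and passes to another. Our machines run forever, with halting represented by a loop. Counter machines can carry out every algorithm [13].

Below, $\|\cdot\|$ is the $l_1$ norm or its induced matrix norm.

**Lemma 5.1.** *For each counter machine there is a rational matrix $W$ with $\|W\|\le1/4$ and the following property. From the initial counters one can compute a rational $\bar\theta_0$ with $\|\bar\theta_0\|\le1$ such that $\bar\theta_n\triangleq(W\bar\theta_{n-1})^+$ records the run. Namely, each instruction $I$ has a coordinate, and there are numbers $\rho_n>0$ such that, for $n\ge1$,*

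$$
\bar\theta_n[I]=\begin{cases}\rho_n&\text{if step }n\text{ executes }I,\\0&\text{otherwise.}\end{cases}
$$

*Proof.* Describe a configuration by the following integer coordinates:

- the counters $u_k$;
- a flag that equals one before the first step and zero afterwards;
- for each instruction $I$, the indicator $p_I$ that it was just executed;
- for each test $I$, the indicator $o_I$ that it was just executed and found zero.

The indicator $q_J$ that $J$ is executed next is linear in these coordinates. It is the sum of $p_I$ over increments leading to $J$, of $o_I$ over tests leading to $J$ on zero, and of $p_I-o_I$ over tests leading to $J$ on nonzero. The flag is added if $J$ is the first instruction.

Let $k(I)$ be the counter used by $I$. One step sets the flag to zero and makes the simultaneous updates

$$
p_I\leftarrow q_I^+,\qquad o_I\leftarrow(q_I-u_{k(I)})^+,\qquad
u_k\leftarrow\Big(u_k+\sum_{I\text{ increments }k}q_I-\sum_{I\text{ tests }k}q_I\Big)^+ .
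$$

This is a map $\theta\mapsto(W_0\theta)^+$ with $W_0$ an integer matrix. It is positively homogeneous. Dividing $W_0$ and the initial vector by large integers therefore gives the norm bounds and multiplies the $n$th configuration by some $\rho_n>0$. □

In particular, $\|\bar\theta_n\|\le4^{-n}$. We next show that this sequence can serve as time-dependent data inside a stationary instance. Let $H(y',y,\theta)$ be a finite sum of positive parts of rational linear forms. For a bounded sequence of vectors $y=(y_0,y_1,\dots)$, put

$$
G_N(y)\triangleq\sum_{n=1}^N\lambda^{n-1}H(y_{n-1},y_n,\bar\theta_n).
$$

**Lemma 5.2.** *There is a rational stationary instance, in which the initial counters affect only the first-period supplies and do so computably, with the following property. Let $N\in\mathbb N\cup\{\infty\}$, and let $\bar y,y$ be sequences with all coordinates in $[-1,1]$. Suppose that $\bar y$ minimizes $G_N$ among bounded sequences starting at $0$, and that $y_0=(s,0,\dots,0)$. Then $\bar y$ determines an optimal flow of $(P_{N+1})$, and*

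$$
s\,\Delta(\pi)\le G_N(y)-G_N(\bar y)\qquad\text{for all }\pi\in\Pi_{N+1}. \tag{6}
$$

*Proof.* Define

$$
F(\theta',\theta)\triangleq\|\theta\|+2\|(W\theta'-\theta)^+\|,
$$

which is a sum of positive parts of linear forms. For real $a,b$ we have $|a|+2(b-a)^+\ge b^++|a-b^+|$, with equality at $a=b^+$.

Let $\theta$ be a bounded sequence with $\theta_0=\bar\theta_0$. Put $d_n\triangleq\|\theta_n-\bar\theta_n\|$ and $\hat\theta_n\triangleq(W\theta_{n-1})^+$. Then $\|\hat\theta_n-\bar\theta_n\|\le d_{n-1}/4$, so

$$
F(\theta_{n-1},\theta_n)\ge\|\hat\theta_n\|+\|\theta_n-\hat\theta_n\|
\ge\|\bar\theta_n\|+d_n-\tfrac12d_{n-1}.
$$

Since $F(\bar\theta_{n-1},\bar\theta_n)=\|\bar\theta_n\|$ and $d_0=0$, summation gives

$$
\sum_{n=1}^N\lambda^{n-1}\big[F(\theta_{n-1},\theta_n)-F(\bar\theta_{n-1},\bar\theta_n)\big]\ge\frac12\sum_{n=1}^N\lambda^{n-1}d_n. \tag{7}
$$

Let the positive integer $L$ be a Lipschitz constant of $H$ in $\theta$. Apply Lemma 4.1 to $z_n=(y_n,\theta_n)$ and $\zeta=(0,\bar\theta_0)$, with no offsets and stage cost

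$$
H(y_{n-1},y_n,\theta_n)+2L\,F(\theta_{n-1},\theta_n).
$$

By (7), replacing $\theta$ by $\bar\theta$ never increases $J_N$. Also, $J_N(y,\bar\theta)-G_N(y)$ does not depend on $y$. Hence $(\bar y,\bar\theta)$ minimizes $J_N$, and (3) with $z=(y,\bar\theta)$ is (6). □

### 5.2 Absence of an approximation algorithm

**Theorem 5.3** (Prices cannot be approximated)**.** *There is a computable family of rational stationary instances, differing only in their first-period supplies, for which no algorithm always returns a rational vector at sup-distance less than $1/4$ from the first-period part of some optimal price.*

*Proof.* Take disjoint computably enumerable sets $U_0,U_1\subset\mathbb N$ such that no decidable set contains $U_1$ and avoids $U_0$ [15]. Choose a machine with two distinguished instructions $I_0,I_1$ such that, on input $k$, it executes $I_j$ at some step exactly when $k\in U_j$. Apply Lemma 5.2 with

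$$
H(s',s,\theta)=\big(s'-\lambda s+\theta[I_1]-\theta[I_0]\big)^+ .
$$

The numbers $h_n=\bar\theta_n[I_1]-\bar\theta_n[I_0]$ satisfy $\sum_n|h_n|\le\sum_n4^{-n}\le1$. Lemma 4.2 and (6) therefore give (5).

If $k\in U_1$, then $\eta>0$ and $\Delta=1$ on $\Pi$. If $k\in U_0$, then $\eta<0$ and $\Delta=0$ on $\Pi$. An algorithm as in the statement would estimate some optimal value of $\Delta$ with error less than $1/2$. The inputs whose estimate exceeds $1/2$ would form a decidable set containing $U_1$ and avoiding $U_0$. □

### 5.3 Absence of a computable rate

Theorem 5.3 leaves open that each instance converges geometrically, with a constant that cannot be computed from its data. We now exclude this by making a machine add to a price infinitely often.

An *emitting machine* has fixed initial counters and two distinguished instructions $\mathsf T$ and $\mathsf E$, neither of which is executed first. Instruction $\mathsf T$ is a test that returns to itself on nonzero and passes to $\mathsf E$ on zero. No other instruction leads to $\mathsf E$.

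The machine *emits $k$ at step $n$* if step $n$ executes $\mathsf E$ after exactly $k$ consecutive executions of $\mathsf T$. A machine can emit any $k\ge1$ that it has computed, by entering $\mathsf T$ with $k-1$ in the tested counter. Let $k_1,k_2,\dots$ be the numbers emitted, at steps $n_1<n_2<\cdots$, and put

$$
\Omega_N\triangleq\sum_{i:\,n_i\le N}2^{-k_i},\qquad\Omega\triangleq\sum_i2^{-k_i}.
$$

**Proposition 5.4.** *For every emitting machine with $\Omega\le1$, there is a rational stationary instance such that*

$$
\Delta(\xi)=\Omega_N\quad\text{for all }N\in\mathbb N,\ \xi\in\Pi_{N+1},\qquad\text{and}\qquad\min_{\pi\in\Pi}\Delta(\pi)=\Omega .
$$

*Moreover, one flow is optimal for $(P)$ and, after restriction, for every truncation.*

*Proof.* We use two variables $y=(s,w)$. The first carries a perturbation forward while offsetting the discounting. The second copies the first, is halved at each execution of $\mathsf T$, and is charged at $\mathsf E$. Let $\rho(\theta)\triangleq\sum_I\theta[I]$, and apply Lemma 5.2 with

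$$
\begin{aligned}
H={}&(s'-\lambda s)^++\big(s'-\lambda w-\theta[\mathsf T]\big)^+\\
&+\big(\tfrac12w'-\lambda w-\rho(\theta)+\theta[\mathsf T]\big)^++\big(w'+2\theta[\mathsf E]-\rho(\theta)\big)^+ .
\end{aligned}
$$

Put $\sigma_n\triangleq\lambda^ns_n$, $\omega_n\triangleq\lambda^nw_n$ and $r_n\triangleq\lambda^{n-1}\rho_n>0$. Let $\chi_n$ and $\psi_n$ indicate that step $n$ executes $\mathsf T$ and $\mathsf E$, respectively. The $n$th summand of $G_N$ is

$$
\begin{aligned}
&(\sigma_{n-1}-\sigma_n)^++(\sigma_{n-1}-\omega_n-\chi_nr_n)^+\\
&\quad+\big(\tfrac12\omega_{n-1}-\omega_n-(1-\chi_n)r_n\big)^++\big(\omega_{n-1}+(2\psi_n-1)r_n\big)^+ .
\end{aligned}\tag{8}
$$

In particular, $G_N(0)=\sum_{n_i\le N}r_{n_i}$.

*The zero sequence is optimal.* Fix a finite $N$ and a sequence with $y_0=0$. Let $X$ be the sum of the first terms of (8) over $n\le N$. Then $\sigma_n\ge-X$ for $0\le n\le N$.

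Consider an emission with $n_i\le N$. Steps $n_i-k_i,\dots,n_i-1$ execute $\mathsf T$, and step $n_i-k_i-1\ge1$ does not. Let $Z_i$ be the second term of (8) at step $n_i-k_i-1$, plus the third terms at the $k_i$ steps that follow. The coefficient of $r_n$ is zero in each of these terms. Applying $a\le a^+$ to them in order gives

$$
\omega_{n_i-1}\ge2^{-k_i}\sigma_{n_i-k_i-2}-Z_i\ge-2^{-k_i}X-Z_i .
$$

The fourth term at step $n_i$ is therefore at least $r_{n_i}-2^{-k_i}X-Z_i$. Different emissions use different terms, and all terms are nonnegative. Hence

$$
G_N(y)\ge X+\sum_{n_i\le N}\big(r_{n_i}-2^{-k_i}X\big)=G_N(0)+(1-\Omega_N)X\ge G_N(0).
$$

Letting $N\to\infty$ gives $G_\infty(y)\ge G_\infty(0)$ as well. So we may take $\bar y=0$ in Lemma 5.2 for every $N$. This also proves the assertion about flows, since all feasible flows of $(P_1)$ cost zero.

*Prices of the truncations.* Fix a finite $N$. Let $\nu_n$ be the number of consecutive executions of $\mathsf T$ ending at step $n$, so that $\nu_n=0$ when $\chi_n=0$. Start at $y_0=(s,0)$, set

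$$
\sigma_n=s,\qquad\omega_n=2^{-\nu_n}s\qquad(1\le n\le N),
$$

and set $y_n=0$ for $n>N$. Take $|s|\le\lambda^N$ with $2|s|<\min_{n\le N}r_n$. All coordinates then lie in $[-1,1]$.

For $n\le N$, the first three terms of (8) vanish. The fourth equals $r_{n_i}+2^{-k_i}s$ at an emission step $n_i$, and vanishes at other steps. Thus

$$
G_N(y)-G_N(0)=\Omega_Ns .
$$

Using both signs of $s$ in (6) gives $\Delta=\Omega_N$ on $\Pi_{N+1}$.

*Prices of the infinite problem.* Use the same sequence with $s<0$. At step $N+1$, we have $\sigma_N,\omega_N<0$ and $\sigma_{N+1}=\omega_{N+1}=0$. The first three terms of (8) vanish there, and the fourth is no larger than for the zero sequence. All later summands agree with those of the zero sequence. Hence

$$
G_\infty(y)-G_\infty(0)\le\Omega_Ns .
$$

Since $s<0$, inequality (6) gives $\Delta(\pi)\ge\Omega_N$ for every $\pi\in\Pi$. As $N$ is arbitrary, $\Delta(\pi)\ge\Omega$. Finally, a cluster point of truncated optimal prices lies in $\Pi$ by Lemma 2.1 and has $\Delta=\Omega$. □

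We can now prove the main result.

**Theorem 5.5** (No computable rate)**.** *For every rational $\lambda\in(0,1)$ there is a rational stationary instance with the following properties.*

1. *Every $f_e$ is either zero or $M(x-\gamma)^+$, for one constant $\gamma$.*
2. *One flow is optimal for $(P)$ and for all truncations, and $0\le V-V_N\le\delta_N$.*
3. *For every computable nonincreasing sequence of positive rationals $\epsilon_N\to0$,*

$$
\operatorname{err}_N\ge\epsilon_N\qquad\text{for all sufficiently large }N.
$$

*Proof.* Build an emitting machine that runs all programs $j\in\mathbb N$ on all inputs $m\in\mathbb N$ in an interleaved fashion. When it finds that program $j$ halts on input $m$, it waits at least as many steps as the output of that computation. It then emits $j+m$ and resumes. Each pair is handled at most once, so

$$
\Omega\le\sum_{j,m\ge1}2^{-j-m}=1 .
$$

Take the instance of Proposition 5.4. Its costs are those of Lemma 4.1 with no offsets, which gives the first claim. The second follows from Proposition 5.4 and Lemma 2.1. For $N\ge2$, the proposition also gives

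$$
\operatorname{err}_N\ge\tfrac12(\Omega-\Omega_{N-1}). \tag{9}
$$

Given $(\epsilon_N)$, let $j$ be a program that on input $m$ outputs the least $n$ with $\epsilon_n\le4^{-m}$. For each $N$, let $m$ be the least positive integer with $\epsilon_N>4^{-m}$. Then $m\to\infty$ as $N\to\infty$, and $\epsilon_N\le4^{1-m}$ once $m\ge2$.

The output of program $j$ on input $m$ exceeds $N$. So the emission for $(j,m)$ occurs after step $N$. By (9),

$$
\operatorname{err}_N\ge2^{-j-m-1}\ge4^{1-m}\ge\epsilon_N
$$

as soon as $m\ge j+3$. □

For example, the price error of this one instance eventually exceeds $1/\log\log N$, although it tends to zero.

A real number is *left-computably enumerable* (left-c.e.) if it is the supremum of a computable sequence of rationals. Some such numbers are not computable [19]. The last result shows that Proposition 5.4 reaches the limit of what rational stationary data can produce.

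**Corollary 5.6.** *Fix a rational $\lambda\in(0,1)$. A positive real $\alpha$ equals $\min_{\pi\in\Pi}(\pi_i-\pi_j)$ for two first-period nodes of some rational stationary instance if and only if $\alpha$ is left-c.e.*

*Proof.* Let $\alpha>0$ be left-c.e. Multiplying all costs by a positive integer multiplies $\Pi$ by that integer, so we may assume $\alpha\le1$. Then $\alpha$ is the limit of a computable, strictly increasing sequence of dyadic rationals starting at zero. Expanding the increments in binary gives $\alpha=\sum_l2^{-k_l}$ for a computable sequence of positive integers $k_l$. Apply Proposition 5.4 to a machine that emits this sequence.

Conversely, let $\alpha$ be such a minimum. Let $\Lambda$ be a rational Lipschitz constant of $\phi$, take $M$ rational, and put

$$
\kappa_N\triangleq\Lambda\sum_{n>N}|S_n|\,\delta_{n-1}.
$$

Let $\alpha_N$ be the minimum of $\xi_i-\xi_j$ over $N$-period prices $\xi\in\mathcal B$ with $\phi(\xi)\ge V_N-\kappa_N$. This is a rational linear program, so $(\alpha_N)$ is computable.

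Setting any $\pi\in\Pi$ to zero after period $N$ gives a feasible point, so $\alpha_N\le\alpha$. The minimizers lie in the compact set $\mathcal B$. Each of their cluster points has $\phi\ge V$ and so belongs to $\Pi$. Thus $\alpha_N\to\alpha$, and $\alpha=\sup_N\alpha_N$. □

In the three cases of Theorem 3.2, the same minimum is within $\delta_N$ of its counterpart over $\Pi_N$, and is therefore computable. For the shortest path problems of [14], the planning horizon proof of strong duality thus has a sharp geometric form on networks, and admits no computable rate on hypernetworks.
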